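# CONJUGATE CONE CHARACTERIZATION OF POSITIVE DEFINITE OPERATORS WITHOUT CONVEXITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Han and Mangasarian proved that a nonsingular symmetric matrix is positive definite if it is positive definite on a closed convex cone and its inverse is positive semidefinite on the polar cone. We remove both convexity and finite dimension from this theorem. Let $A$ be a bounded symmetric bijection from a real Banach space onto its dual, and let $K$ be any nonzero norm-closed cone. Then $A$ is positive definite if and only if it is positive definite on $K$ and $A^{-1}$ is positive semidefinite on the Fréchet normals to $K$ at its nonzero points. No compactness or uniform positivity on $K$ is assumed.

The companion characterization of semidefiniteness is extended to arbitrary nonzero cones when the space is reflexive and both $A(K)$ and the range of $A$ are closed. It is also extended to convex cones in any Banach space when $A(K)$ is weak* closed. Finally, in Hilbert space, we determine all pairs of closed cones, the second of them convex, that can replace a cone and its polar in the test for positive definiteness.

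AMS Subject Classifications: 15A63, 46C20, 49J52, 90C20

Key Words: Positive definite operators, nonconvex cones, conjugate decomposition, copositivity

## 1. INTRODUCTION

The main theorem of Han and Mangasarian [8, Theorem 3.6] says that, for a closed convex cone $K\subset R^n$, a nonsingular symmetric matrix $A$ is positive definite exactly when $A$ is positive definite on $K$ and $A^{-1}$ is positive semidefinite on the polar cone $K^\circ$. It grew out of the case of a subspace, treated in [5]. Our aim is to take the next step, from convex cones to all closed cones, and to do so in Banach space. Theorem 3.1 shows that the characterization holds for every invertible symmetric operator and every nonzero closed cone, once $K^\circ$ is replaced by the set of normals to $K$ at its nonzero points. For convex $K$ this set is contained in $K^\circ$, so the theorem of [8] is a special case. We treat only symmetric operators, since the statements for a general $A$ follow on passing to $A+A^T$.

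The closest subsequent work we know is that of Gowda [6], who carried the semidefinite characterization [8, Theorem 3.1] to closed convex cones in Hilbert space under supplementary conditions. We have not been able to compare those conditions with ours, and we claim no priority for statements about a convex cone and its own conjugate in Hilbert space. For subspaces, the result of [5] has been refined to inertia formulas [3, 7, 10]. Copositivity is surveyed in [9]. Converses of Moreau's decomposition theorem [12] appear in [13, 15]. They concern the decomposition itself, whereas the converse proved here concerns the test for definiteness.

The proof in [8] splits every vector into a part in $K$ and a conjugate part, by minimizing a quadratic function over $K$. In infinite dimensions this splitting can fail to exist, even when $A$ is invertible and positive definite on a closed subspace $K$ (Example 2.4). We use two weaker existence statements instead. They rest on the following notions, in which $A:X\to X^*$ is bounded and symmetric and $q(x):=\langle Ax,x\rangle$.

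**1.1 Definition** Let $K$ be a cone in a real Banach space $X$. The set $N_K(x)$ of *Fréchet normals* to $K$ at $x\in K$ consists of all $\xi\in X^*$ such that
$$\langle \xi,z-x\rangle\le o(\|z-x\|)\qquad\text{as } z\to x,\ z\in K .$$
For $K\neq\{0\}$ we put
$$K^\vee:=\bigcup_{0\ne x\in K}N_K(x).$$
A *proper conjugate decomposition* of $a\in X$ is a representation
$$a=x+y,\qquad 0\ne x\in K,\qquad Ay\in N_K(x). \tag{1.1}$$

Because $K$ is a cone, $N_K(tx)=N_K(x)$ for $t>0$, and every $\xi\in N_K(x)$ satisfies $\langle\xi,x\rangle=0$. Thus (1.1) implies
$$q(a)=q(x)+q(y). \tag{1.2}$$
For convex $K$ we have $N_K(x)=K^\circ\cap x^\perp$. In that case $K^\vee\subset K^\circ$, and (1.1) is the decomposition of [8] with $x\neq0$. If $K$ is the cone over a compact smooth submanifold of projective space, then $K^\vee$ is the cone over its projective dual.

We keep the terminology of [8] for definiteness on a cone, and add one geometric notion.

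**1.2 Definition** The operator $A$ is

(i) *positive semidefinite on $K$* if $q\ge0$ on $K$;

(ii) *positive definite on $K$* if $q>0$ on $K\setminus\{0\}$;

(iii) *positive semidefinite plus on $K$* if $q\geq0$ on $K$, and $Ax=0$ whenever $x\in K$ and $q(x)=0$;

(iv) *coercive on $K$* if $q(x)\ge\alpha\|x\|^2$ on $K$ for some $\alpha>0$.

When no cone is named, $K=X$ is meant. The same terms apply to $A^{-1}$ through the form $\langle\xi,A^{-1}\xi\rangle$.

**1.3 Definition** A cone $K$ *intercepts* a convex cone $M$ if, for all $x,y\in M$, the closed segment $[x,-y]$ meets $K\cup(-K)$.

Every convex cone intercepts itself.

Section 2 contains the existence results. Section 3 begins with the main result, Theorem 3.1, and continues with two characterizations of semidefiniteness. Theorem 3.2 is for arbitrary nonzero cones with closed image, and assumes a reflexive space and an operator with closed range. Theorem 3.3 drops these last two assumptions for convex cones with weak* closed image. In Hilbert space, Theorem 3.5 allows $A^{-1}$ to be somewhat negative on $K^\vee$, with a sharp constant. Corollary 3.6 shows that in the setting of [8] only the boundaries of the two cones need be examined, apart from trivial cases.

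Section 4 asks which pairs of closed cones $(K,L)$ in a Hilbert space can replace $(K,K^\circ)$. For convex $L$, the answer is that $K$ must intercept $L^\circ$ (Theorem 4.2). Theorem 4.3 lists all such pairs in which both cones are convex.

Our conventions are as follows. All spaces are real and all operators are bounded and linear. Symmetry means $\langle Ax,y\rangle=\langle Ay,x\rangle$, and invertible means bijective. An invertible symmetric $A$ forces $X$ to be reflexive, since $A=A^*j$ for the canonical map $j:X\to X^{**}$. Hilbert spaces are identified with their duals. A cone is a nonempty set invariant under multiplication by nonnegative scalars, and closed means norm-closed. We write
$$K^\circ:=\{\xi\mid\langle\xi,x\rangle\le0\ \ \forall x\in K\},\qquad K^A:=\{y\mid Ay\in K^\circ\}.$$
For a function $\varphi$ finite at $x$, the Fréchet subdifferential $\hat\partial\varphi(x)$ consists of all $w\in X^*$ with $\varphi(z)\ge\varphi(x)+\langle w,z-x\rangle-o(\|z-x\|)$ as $z\to x$.

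## 2. CONJUGATE DECOMPOSITION

In place of compactness we use the smooth variational principle of Borwein and Preiss [2], in the following form (see also [11, Theorem 2.28]).

**2.1 Theorem** [2, 11] Let $X$ be a reflexive Banach space, and let $\varphi:X\to R\cup\{+\infty\}$ be lower semicontinuous and bounded below. If $\varepsilon>0$ and $\varphi(x_0)<\inf\varphi+\varepsilon$, then there are $z\in X$ and $w\in\hat\partial\varphi(z)$ with
$$\|z-x_0\|<1,\qquad \varphi(z)<\inf\varphi+\varepsilon,\qquad \|w\|\le2\varepsilon .$$

We apply it to functions $\varphi$ equal to some $f$ on $K$ and to $+\infty$ off $K$. If $f$ is Fréchet differentiable at $z\in K$, the definitions give
$$w\in\hat\partial\varphi(z)\ \Longrightarrow\ w-f'(z)\in N_K(z). \tag{2.1}$$

The first lemma is an approximate version of the minimization argument of [8].

**2.2 Lemma** Let $A$ be symmetric, invertible and coercive on a closed cone $K$. If $\langle Aa,x_1\rangle>0$ for some $x_1\in K$, then $a$ is a limit of vectors that have proper conjugate decompositions.

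**Proof** Let $\varphi(z)=\frac12q(z)-\langle Aa,z\rangle$ on $K$ and $\varphi=+\infty$ elsewhere. This function is lower semicontinuous, and it is bounded below by coercivity. Its infimum is negative, since $\varphi(tx_1)<0$ for small $t>0$.

Let $0<\varepsilon<-\inf\varphi$. Theorem 2.1 gives $x\in K$ and $w\in\hat\partial\varphi(x)$ with $\varphi(x)<0$ and $\|w\|\le2\varepsilon$. In particular $x\neq0$. By (2.1),
$$A(a+A^{-1}w-x)\in N_K(x).$$
So $a+A^{-1}w$ has a proper conjugate decomposition. It tends to $a$ as $\varepsilon\to0$. $\square$

The second lemma shows that a failure of coercivity itself produces decompositions. Its use of completeness to replace a uniform bound was suggested by Rolewicz's drop property [14].

**2.3 Lemma** Let $A$ be symmetric and invertible, and suppose it is positive definite but not coercive on a closed cone $K$. Then there are vectors $a$ of arbitrarily small norm that have a proper conjugate decomposition $a=x+y$ with $q(x)=1$.

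**Proof** Let $\varphi=\sqrt q$ on $K$ and $\varphi=+\infty$ elsewhere. This function is lower semicontinuous and has infimum $0$. Given $\varepsilon>0$, the failure of coercivity provides a unit vector $x_0\in K$ with $\varphi(x_0)<\varepsilon$. Take $z$ and $w$ from Theorem 2.1.

Since $z\in K$ and $\|z-x_0\|<1$, we have $z\ne0$ and hence $q(z)>0$. Therefore $\sqrt q$ is Fréchet differentiable at $z$, with derivative $Ax$, where $x:=z/\sqrt{q(z)}$. By (2.1),
$$w-Ax\in N_K(z)=N_K(x).$$
Put $a:=A^{-1}w$. Then $a=x+(a-x)$ is a proper conjugate decomposition, $q(x)=1$, and $\|a\|\le2\varepsilon\|A^{-1}\|$. $\square$

The next example shows that one cannot expect every vector to decompose.

**2.4 Example** On $\ell^2\oplus\ell^2$ let $A=\operatorname{diag}(I,-I)$, and let $K=\{(u,Tu)\mid u\in\ell^2\}$ with $T=\operatorname{diag}(1-1/k)_{k\ge1}$. Then $A$ is invertible and positive definite on $K$, and $K^A=\{(Tw,w)\mid w\in\ell^2\}$. For every $(a_1,a_2)\in K+K^A$, the difference $a_1-a_2$ lies in the range of $I-T$. This range omits the sequence $(1/k)$, so $K+K^A$ is not the whole space.

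For convex cones and possibly noninvertible operators, the following separation lemma takes the place of a decomposition.

**2.5 Lemma** Let $X$ be any Banach space, let $A:X\to X^*$ be symmetric, and let $q(v)=-1$. There is a convex set $D\subset X$ such that:

(a) $q(z)\le0$ and $Az\ne0$ for all $z\in D$;

(b) $D$ meets every convex cone $M$ for which $A(M)$ is weak* closed and $A$ is positive semidefinite on $M^A$.

**Proof** Let $Y=\{u\mid\langle Av,u\rangle=0\}$, so that $X=Rv\oplus Y$ with bounded projections. By Lemma A.1 of the Appendix there is a continuous seminorm $p$ on $Y$ such that, for $u,w\in Y$,
$$|\langle Au,w\rangle|\le p(u)p(w),\qquad p(w)=\sup\{\langle Aw,u\rangle\mid u\in Y,\ p(u)\le1\}. \tag{2.2}$$
Put $D:=\{v+u\mid u\in Y,\ p(u)\le1\}$. For $z=v+u\in D$ we have $q(z)=-1+q(u)\le0$ and $\langle Az,v\rangle=-1$. This proves (a).

The set
$$G:=\{\xi\in X^*\mid\langle\xi,v\rangle=-1,\ \ \langle\xi,w\rangle\le p(w)\ \ \forall w\in Y\}$$
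is convex, bounded and weak* closed, hence weak* compact. By (2.2), $z\in D$ if and only if $Az\in G$.

Suppose that a cone $M$ as in (b) misses $D$. Then $A(M)$ misses $G$. Separation in the weak* topology gives $y\in X$ with
$$\langle Ax,y\rangle\le0\quad\forall x\in M,\qquad\inf_{\xi\in G}\langle\xi,y\rangle>0 .$$
The first relation says that $y\in M^A$. Write $y=-tv+w$ with $w\in Y$. The second relation gives
$$0<\inf_{u\in Y,\ p(u)\le1}\langle A(v+u),y\rangle=t-p(w).$$
Consequently $q(y)\le-t^2+p(w)^2<0$, contrary to the assumption on $M^A$. $\square$

## 3. CHARACTERIZATION OF POSITIVE DEFINITE AND SEMIDEFINITE OPERATORS

Lemmas 2.2 and 2.3 combine to give the main result.

**3.1 Theorem** Let $X$ be a real Banach space, let $A:X\to X^*$ be symmetric and invertible, and let $K\ne\{0\}$ be a closed cone, not necessarily convex. The following are equivalent:

(a) $A$ is positive definite.

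(b) $A$ is positive definite on $K$, and $A^{-1}$ is positive semidefinite on $K^\vee$.

(c) $A$ is coercive.

**Proof** The implications (c) $\Rightarrow$ (a) $\Rightarrow$ (b) are immediate.

(b) $\Rightarrow$ (c): In any proper conjugate decomposition $a=x+y$ we have $Ay\in K^\vee$, so $q(y)=\langle Ay,A^{-1}Ay\rangle\ge0$. By (1.2),
$$q(a)\ge q(x)>0. \tag{3.1}$$
If $A$ were not coercive on $K$, Lemma 2.3 and (3.1) would give vectors $a$ of arbitrarily small norm with $q(a)\ge1$. This is impossible, so $A$ is coercive on $K$.

Fix $0\ne x_1\in K$. By Lemma 2.2, (3.1) and continuity, $q(a)\ge0$ whenever $\langle Ax_1,a\rangle>0$. Since $q$ is even, this holds whenever $\langle Ax_1,a\rangle\ne0$. Such vectors are dense because $Ax_1\ne0$. Hence $A$ is positive semidefinite.

The Cauchy–Schwarz inequality for a semidefinite form gives $\langle Ax,z\rangle^2\le q(x)\|A\|\|z\|^2$, and therefore
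$$\|Ax\|^2\le\|A\|\,q(x)\qquad\forall x\in X. \tag{3.2}$$
As $A^{-1}$ is bounded, (c) follows. $\square$

We turn to semidefiniteness. For matrices, the only closedness assumption in the next theorem is the one on $A(K)$, which is condition (2.1a) of [8].

**3.2 Theorem** Let $X$ be a reflexive Banach space, and let $A:X\to X^*$ be symmetric with closed range. Let $K\ne\{0\}$ be a cone, not necessarily convex, such that $A(K)$ is closed. Then $A$ is positive semidefinite if and only if it is positive semidefinite plus on $K$ and positive semidefinite on $\{y\mid Ay\in K^\vee\}$.

**Proof** (Necessity) This follows from (3.2), which holds for every positive semidefinite symmetric $A$.

(Sufficiency) If $K\subset\ker A$, then every $Ay$ vanishes on $K$ and so lies in $K^\vee$. The conclusion is then part of the hypothesis.

Otherwise let $\pi:X\to Y:=X/\ker A$ be the quotient map, and identify $Y^*$ with $(\ker A)^\perp$. By symmetry and reflexivity, the range of $A$ is dense in $(\ker A)^\perp$. Being closed, it equals this space. Hence $A=B\pi$ for an invertible symmetric $B:Y\to Y^*$.

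The cone $C:=\pi(K)=B^{-1}(A(K))$ is closed and nonzero. Since $A$ is positive semidefinite plus on $K$, the operator $B$ is positive definite on $C$.

Let $\xi\in N_C(\pi x)$ with $x\in K$ and $\pi x\ne0$. From $\|\pi z-\pi x\|\le\|z-x\|$ we get $\xi\in N_K(x)\subset K^\vee$. Writing $\xi=Ay$, we obtain $\langle\xi,B^{-1}\xi\rangle=q(y)\ge0$. By Theorem 3.1, $B$ is positive definite, and so $A$ is positive semidefinite. $\square$

We do not know whether reflexivity and closedness of the range can be dispensed with for nonconvex cones. For convex cones with weak* closed image they can, as the choice $K=M$ in the next theorem shows.

**3.3 Theorem** Let $X$ be any real Banach space and let $A:X\to X^*$ be symmetric. Let $M$ be a convex cone such that $A(M)$ is weak* closed, and let $K$ be any cone that intercepts $M$. Then $A$ is positive semidefinite if and only if it is positive semidefinite plus on $K$ and positive semidefinite on $M^A$.

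**Proof** (Necessity) This again follows from (3.2).

(Sufficiency) Suppose that $q(v)=-1$ for some $v$, and take $D$ from Lemma 2.5. Part (b) of that lemma applies to both $M$ and $-M$, so there are $x,y\in M$ with $x,-y\in D$. Then $[x,-y]\subset D$, and therefore $D$ contains a point $z\in K\cup(-K)$. By part (a), $q(z)\le0$ and $Az\ne0$. This contradicts the assumption on $K$. $\square$

In $R^n$, closedness of $A(K)$ is equivalent to closedness of $K+\ker A$ [8, Lemma A.1]. The following example shows that the latter condition does not suffice in infinite dimensions. It also shows that, without invertibility, positive definiteness on both $K$ and $K^A$ no longer implies positive definiteness.

**3.4 Example** On $R\oplus\ell^2$ let
$$A(t,u)=\big(-t,(4^{-k}u_k)_{k\geq1}\big),\qquad K=\Big\{(t,u)\ \Big|\ t=\sum_k4^{-k}u_k\Big\}.$$
The operator $A$ is injective and indefinite, and $K$ is a closed hyperplane. On $K$ we have $t^2\le\frac13\sum_k4^{-k}u_k^2$, so $A$ is positive definite on $K$. If $A(t,u)$ is orthogonal to $K$, then $u_k=t$ for all $k$, which forces $(t,u)=0$. Thus $K^A=\{0\}$.

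In Hilbert space, a surplus of positivity on $K$ can compensate for a deficit on $K^\vee$.

**3.5 Theorem** Let $A$ be an invertible symmetric operator on a Hilbert space, with spectrum in $[-\mu,\lambda]$, where $\lambda,\mu>0$. Let $K\ne\{0\}$ be a closed cone and let $\gamma\ge0$. If
$$q(x)>\gamma\lambda\mu\|x\|^2\quad(0\ne x\in K),\qquad\langle\xi,A^{-1}\xi\rangle\ge-\gamma\|\xi\|^2\quad(\xi\in K^\vee), \tag{3.3}$$
then $A$ is positive definite. For every $\gamma\in[0,1/\mu]$, this becomes false if the strict inequality is replaced by a weak one.

**Proof** The first inequality forces $\gamma\mu<1$. Hence $I+\gamma A$ is coercive, and $B:=A(I+\gamma A)^{-1}$ is symmetric with inverse $A^{-1}+\gamma I$. By (3.3), $B^{-1}$ is positive semidefinite on $K^\vee$.

Put $\kappa:=(1+\gamma\lambda)(1-\gamma\mu)>0$. For $t\in[-\mu,\lambda]$,
$$\kappa t-(t-\gamma\lambda\mu)(1+\gamma t)=\gamma(\lambda-t)(t+\mu)\ge0 .$$
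By the spectral theorem, $\kappa B-(A-\gamma\lambda\mu I)$ is positive semidefinite. Hence $B$ is positive definite on $K$. Theorem 3.1 shows that $B$ is coercive. Since $t/(1+\gamma t)$ has the sign of $t$ on $[-\mu,\lambda]$, the spectrum of $A$ is positive.

For the last assertion take $A=\operatorname{diag}(\lambda,-\mu)$, and let $K$ be the line through a unit vector $(c,s)$ with $\lambda c^2-\mu s^2=\gamma\lambda\mu$. Then $K^\vee$ is the line through $(-s,c)$, and $s^2/\lambda-c^2/\mu=-\gamma$. $\square$

We close the section with two applications of Theorem 3.1 in finite dimensions. The first applies it to the boundary of a convex cone.

**3.6 Corollary** Let $n\ge2$, and let $K$ be a closed convex cone in $R^n$ other than $\{0\}$ and $R^n$. A nonsingular symmetric matrix $A$ is positive definite if and only if $A$ is positive definite on the boundary of $K$ and $A^{-1}$ is positive semidefinite on the boundary of $K^\circ$.

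**Proof** The boundary $C$ of $K$ is a nonzero closed cone. For $0\ne x\in C$, the set $N_K(x)=K^\circ\cap x^\perp$ lies in the boundary of $K^\circ$. By Theorem 3.1 it therefore suffices to show that $N_C(x)\subset N_K(x)\cup(-N_K(x))$.

If $K$ has empty interior, then $C=K$. Otherwise, in suitable orthonormal coordinates, $K$ is near $x=(u,g(u))$ the epigraph of a finite convex function $g$, and $C$ is its graph. Any $(\eta,s)\in N_C(x)$ satisfies
$$\langle\eta,h\rangle+s\,g'(u;h)\le0\qquad\forall h.$$
If $s=0$, then $\eta=0$. If $s<0$, then $-\eta/s$ is a subgradient of $g$ at $u$, so $(\eta,s)\in N_K(x)$. If $s>0$, the sublinear function $g'(u;\cdot)$ is dominated by the linear function $-\eta/s$ and hence equals it. Then $-(\eta,s)\in N_K(x)$. $\square$

**3.7 Corollary** Let $A$ be an invertible symmetric operator on the space of symmetric $3\times3$ matrices with the trace inner product. Then $A$ is positive definite if and only if $A$ is positive definite on $K=\{ab^T+ba^T\mid a,b\in R^3\}$ and $A^{-1}$ is positive semidefinite on the singular positive semidefinite matrices.

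**Proof** In representing a point of $K$ we may assume $\|a\|=\|b\|$. Since $\|ab^T+ba^T\|^2\ge2\|a\|^2\|b\|^2$, the cone $K$ is closed.

Let $Y$ be normal to $K$ at $ab^T+ba^T\ne0$. Varying $a$ and $b$ gives $Ya=Yb=0$. If $a$ and $b$ are independent, then $Y$ has rank at most one. If $b=\pm a$, then $K$ contains the curves $\pm2(aa^T-t^2cc^T)$, obtained from the pair $a+tc$, $\pm(a-tc)$. Hence $\pm c^TYc\ge0$ for all $c$. In both cases $Y$ or $-Y$ is singular and positive semidefinite, and Theorem 3.1 applies. $\square$

In the language of linear elasticity, an invertible strongly elliptic elasticity tensor is positive definite as soon as its complementary energy is nonnegative on all plane tensile stresses.

## 4. CHARACTERIZATION OF TEST PAIRS

We now determine how much freedom there is in the choice of the two cones. Throughout this section $H$ is a real Hilbert space.

**4.1 Definition** Closed cones $K,L\subset H$ form a *test pair* $(K,L)$ if every invertible symmetric $A$ that is positive definite on $K$, and whose inverse is positive semidefinite on $L$, is positive definite.

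**4.2 Theorem** Let $K$ be a closed cone and $L$ a closed convex cone in $H$. Then $(K,L)$ is a test pair if and only if $K$ intercepts $L^\circ$.

**Proof** Put $M:=L^\circ$, so that $M^\circ=L$.

(Sufficiency) Let $A$ be as in Definition 4.1. The set $A(M)$ is closed and convex, hence weakly closed. Also $A$ is positive semidefinite on $M^A=A^{-1}(L)$. By Theorem 3.3, $A$ is positive semidefinite, and by (3.2) it is positive definite.

(Necessity) Suppose that $x,y\in M$ and that $[x,-y]$ misses $K\cup(-K)$. In particular $0\notin[x,-y]$. Let $P$ be the orthogonal projection onto $E:=\operatorname{span}\{x,y\}$. We construct an invertible symmetric operator $A_0$ on $E$, with a negative eigenvalue, such that
$$A_0\text{ is positive definite on }K\cap E,\qquad A_0^{-1}\text{ is positive semidefinite on }P(L). \tag{4.1}$$

If $\dim E=1$, then $y$ is a negative multiple of $x$. Hence $E\subset M$, $P(L)=\{0\}$ and $K\cap E=\{0\}$. Take $A_0=-I$.

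If $\dim E=2$, define $A_0$ by $\langle A_0(sx+ty),sx+ty\rangle=2st$. A nonzero vector $sx+ty$ with $st\le0$ is a nonzero multiple of a point of $[x,-y]$, so it is not in $K$. Moreover, for $\xi\in L$,
$$\langle P\xi,A_0^{-1}P\xi\rangle=2\langle\xi,x\rangle\langle\xi,y\rangle\ge0 .$$
This proves (4.1).

For $r=1,2,\dots$ let $A_r:=A_0\oplus rI$ on $E\oplus E^\perp$. Each $A_r$ is invertible and has a negative eigenvalue, and $A_r^{-1}$ is positive semidefinite on $L$. If no $A_r$ were positive definite on $K$, there would be unit vectors $z_r\in K$ with
$$\langle A_0Pz_r,Pz_r\rangle+r\|z_r-Pz_r\|^2\le0 .$$
Then $z_r-Pz_r\to0$, and a subsequence of $(z_r)$ converges to a unit vector $z\in K\cap E$ with $\langle A_0z,z\rangle\le0$. This contradicts (4.1). Hence some $A_r$ shows that $(K,L)$ is not a test pair. $\square$

When both cones are convex, the condition can be solved completely. The result is a converse to [8, Theorem 3.6]: up to signs, every convex test pair contains a pair of mutually polar cones.

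**4.3 Theorem** Closed convex cones $K,L\subset H$ form a test pair if and only if at least one of the following holds:

(a) $K^\circ\subset L$ or $K^\circ\subset-L$.

(b) There is a closed subspace $S$ with $S\subset K\cup(-K)$ and $S^\perp\subset L\cup(-L)$.

If $\dim H\ge3$ and neither cone contains a line, then (a) is necessary and sufficient.

**Proof** (Sufficiency) Under (a) we have $L^\circ\subset K$ or $L^\circ\subset-K$, so Theorem 4.2 applies. In particular $(S,S^\perp)$ is a test pair for every closed subspace $S$. Since quadratic forms are even, (b) is also sufficient.

(Necessity) Let $(K,L)$ be a test pair for which (a) fails, and put $M:=L^\circ$. By Theorem 4.2, $K$ intercepts $M$. The failure of (a) means that $\langle f,x\rangle$ takes both signs on $K^\circ\times M$. Let $V$ be the closed span of $M$, and put
$$W:=V\cap K\cap(-K)=V\cap(K^\circ)^\perp,\qquad E:=V\cap W^\perp .$$

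*Step 1: $\dim E\le2$.* Suppose not. The functionals in $K^\circ$, restricted to $V$, have common kernel $W$, so three of them are linearly independent on $V$. We can therefore choose finitely many $f_i\in K^\circ$ and $x_j\in M$ such that the matrix $G=(\langle f_i,x_j\rangle)$ has rank at least three and has entries of both signs.

By connectedness there are vectors $\alpha,\beta$ with strictly positive components and $\alpha^TG\beta=0$. Restricting each argument of a bilinear form to a subspace of codimension at most one lowers its rank by at most two. Hence there are $h,u$ with
$$h^TG\beta=0,\qquad\alpha^TGu=0,\qquad h^TGu=1 .$$
For small $\varepsilon>0$ put
$$f_\pm:=\sum_i(\alpha_i\pm\varepsilon h_i)f_i\in K^\circ,\qquad x_\pm:=\sum_j(\beta_j\pm\varepsilon u_j)x_j\in M .$$
On the segment $[x_+,-x_-]$, the functional $f_+$ is identically $\varepsilon^2$ and $f_-$ is identically $-\varepsilon^2$. So the segment misses both $K$ and $-K$, a contradiction.

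*Step 2: reduction to $E$.* Let $P$ be the orthogonal projection onto $E$. For $z\in V$ we have $z-Pz\in W$, so $z\in K$ if and only if $Pz\in K$. It follows that $K$ intercepts the convex cone $C:=P(M)$. This cone spans $E$.

If $E\subset K\cup(-K)$, then (b) holds with $S=V$, because $V^\perp\subset L$. Assume from now on that $E\not\subset K\cup(-K)$. Then $C\ne E$, as one sees by taking $y=-x$ in Definition 1.3.

It suffices to find $\xi$ with
$$0\ne\xi\in E\cap C^\circ,\qquad E\cap\xi^\perp\subset K\cup(-K). \tag{4.2}$$
Indeed, such a $\xi$ lies in $M^\circ=L$. The subspace $S:=V\cap\xi^\perp$ then satisfies $S\subset K\cup(-K)$ and $S^\perp=V^\perp+R\xi\subset L\cup(-L)$.

*Step 3: construction of $\xi$.* If $\dim E=1$, then $C$ is a ray, and any nonzero $\xi\in-C$ satisfies (4.2).

Let $\dim E=2$. The interior $U$ of $C$ in $E$ is an open sector of angle at most $\pi$. A line through $0$ in $E$ that misses $U$ supports $C$. So if (4.2) has no solution, every nonzero point of $E\cap(K\cup(-K))$ lies in $U\cup(-U)$.

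The closure of $U$ is disjoint from $-U$. Hence the unit vectors of $K\cup(-K)$ that lie in this closure form a compact, possibly empty, subset $F$ of $U$. Choose linearly independent $x,y\in U$ with $F\subset\{sx+ty\mid s,t>0\}$. Then every nonzero point $sx+ty$ of $K\cup(-K)$ has $st>0$. But $[x,-y]$ consists of nonzero points with $st\le0$. This contradicts the fact that $K$ intercepts $C$, and (b) is proved.

Finally, suppose that $\dim H\ge3$ and that (b) holds. One of $S$ and $S^\perp$ contains a plane. A closed convex cone that covers a plane together with its negative contains a half-plane, and hence a line. This gives the last assertion. $\square$

Nonconvex cones give further test pairs even for the orthant. The next corollary strengthens [8, Corollary 3.7], which requires the whole matrix $A$ to be strictly copositive. Principal submatrices of order $n-1$ also enter the copositivity criteria of Cottle, Habetler and Lemke [4].

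**4.4 Corollary** Let $n\ge2$, and let $A$ be a nonsingular symmetric $n\times n$ matrix with copositive inverse. Then $A$ is positive definite if and only if at least $n-1$ of its $n$ principal submatrices of order $n-1$ are strictly copositive. The number of submatrices cannot be lowered to $n-2$.

**Proof** Only sufficiency and sharpness need proof. Take $L=R^n_-$, so that $L^\circ=R^n_+$. Let $K$ be the union of $n-1$ of the facets $F_i=\{z\in R^n_+\mid z_i=0\}$.

Let $x,y$ have strictly positive components. Choose $i\ne j$ at which $x_k/y_k$ attains its minimum $s$ and its maximum $t$, respectively. Then $[x,-y]$ contains the points
$$\frac{x-sy}{1+s}\in F_i,\qquad\frac{x-ty}{1+t}\in-F_j .$$
At least one of them lies in $K\cup(-K)$. Passing to limits, we find that $K$ intercepts $R^n_+$, and Theorem 4.2 gives sufficiency.

Now suppose that two facets $F_i$ and $F_j$ are omitted (with $K=\{0\}$ if $n=2$). Take $x=e-e_i$ and $y=e-e_j$, where $e$ is the vector of ones and $e_k$ are the unit coordinate vectors. The interior points of $[x,-y]$ have components of both signs, and $x$ and $y$ lie only on omitted facets. So $K$ does not intercept $R^n_+$, and by Theorem 4.2 the pair is not a test pair. $\square$

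## Appendix

The following lemma is a version of Aronszajn's construction of self-polar norms; see [1, Chapter IV]. We include a proof because our forms may be degenerate.

**A.1 Lemma** Let $b$ be a bounded symmetric bilinear form on a real normed space $Y$. There is a continuous seminorm $p$ on $Y$ such that, for all $u,w\in Y$,
$$|b(u,w)|\le p(u)p(w),\qquad p(u)=\sup\{b(u,z)\mid p(z)\le1\}.$$

**Proof** Consider the seminorms $p\le\|b\|^{1/2}\|\cdot\|$ that satisfy the first inequality. This family is nonempty, and it contains the pointwise infimum of each of its nonempty chains. By Zorn's lemma it has a minimal element $p$.

Put $p'(u):=\sup\{b(u,z)\mid p(z)\le1\}$. Then $p'$ is a seminorm, $p'\le p$, and $|b(u,w)|\le p'(u)p(w)$. The seminorm $r:=\big((p^2+p'^2)/2\big)^{1/2}$ satisfies $r\le p$. By symmetry of $b$ and the Cauchy–Schwarz inequality,
$$|b(u,w)|\le\tfrac12\big(p'(u)p(w)+p(u)p'(w)\big)\le r(u)r(w).$$
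Minimality gives $r=p$, and hence $p'=p$. $\square$
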